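\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill $\Box$\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Error bounds for restarted MINRES on symmetric indefinite systems, uniform in the number of restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a symmetric indefinite system with a fixed SPD preconditioner $T$, the analogue of steepest descent is PSDI, that is, PMINRES restarted every two steps. Unlike steepest descent, it can increase the error. We ask whether these increases can accumulate. We show that, in exact arithmetic, the $T^{-1}$-norm of the error never exceeds $\sqrt2$ times its initial value, for any spectrum, any number of restarts, and any restart lengths. The proof exhibits a measure that decreases at every restart. It leads to a smoothing bound that needs no spectral gap and, for a fixed restart length of at least two, is sharp within a factor $\sqrt{2\mathrm e}$. It also shows that the known residual bound for PSDI on two intervals of equal length holds for the error, up to an absolute constant and a delay of one step. For injective self-adjoint ill-posed problems, MINRES with any restart lengths of at least two is order optimal under H\"older source conditions if the discrepancy principle is tested at every inner step. In contrast, the one-dimensional variant of PSDI can amplify the error without bound, even with its optimal shift.
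\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

For a Symmetric Positive Definite (SPD) system $Ax=f$ with an SPD preconditioner $T$, Preconditioned Steepest Descent (PSD) comes with two guarantees. The first concerns the $A$-norm of the error, which the method minimizes along its search direction. The second concerns the $T^{-1}$-norm of the error, which is the Euclidean norm if $T=I$. Every step multiplies this norm by at most $1-1/\mathrm{cond}(TA)$~\cite{KS}.

For a symmetric \textit{indefinite} $A$, Vecharynski and Knyazev~\cite{VK} identified the analogue of PSD as the iteration
\begin{equation}\label{eq:psdi}
x^{(i+1)}=x^{(i)}+\beta^{(i)}Tr^{(i)}+\alpha^{(i)}TATr^{(i)},\qquad r^{(i)}=f-Ax^{(i)},
\end{equation}
in which both parameters are chosen to minimize $\|r^{(i+1)}\|_T$. They call it PSDI. It is equivalent to preconditioned MINRES (PMINRES)~\cite{PS} with restart length two. Suppose that the spectrum of $TA$ lies in
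\begin{equation}\label{eq:I}
\mathcal I=[a,b]\cup[c,d],\qquad a<b<0<c<d,\qquad b-a=d-c .
\end{equation}
Then, by~\cite[Corollary~1]{VK},
\begin{equation}\label{eq:VK}
\|r^{(i+1)}\|_T\le\rho\,\|r^{(i)}\|_T,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\frac{ad}{bc}.
\end{equation}
The same bound holds for a cheaper scheme, PSDI-1D, which minimizes the residual along the single direction $(TA-\beta I)Tr^{(i)}$, if the shift has its optimal value $\beta=c-|b|$.

Bound~\eqref{eq:VK} is the counterpart of the first guarantee. For the error $e^{(i)}=x^*-x^{(i)}$, where $Ax^*=f$, it gives only
\begin{equation}\label{eq:trivial}
\|e^{(k)}\|_{T^{-1}}\le\frac{\max\{|a|,d\}}{\min\{|b|,c\}}\;\rho^k\,\|e^{(0)}\|_{T^{-1}} .
\end{equation}
This says little in the applications proposed in~\cite{VK}, namely multigrid smoothing and inner solves in interior eigenvalue computations. There the matrix may be nearly singular and few steps are taken. One needs to know that the residual decreases regardless of the spectral gap, and that the part of the error which the residual does not see is not amplified much.

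We therefore ask what remains of the second guarantee in the indefinite case. Monotonicity is lost, since a PSDI step can increase the error (Example~1). Consequently, any spectrum-independent bound for a single cycle, when iterated, grows exponentially with the number of restarts. Errors can in fact accumulate for closely related methods. On normal matrices, a cycle of GMRES(1) at most doubles the error, while the growth over many cycles is unbounded (Example~3).

Our main result is that this cannot happen for symmetric matrices. Let $x^{(k)}$ be the result of $k$ PMINRES cycles of arbitrary lengths $m_0,\dots,m_{k-1}$, in exact arithmetic and with a fixed SPD preconditioner $T$. For every nonsingular symmetric $A$ we prove that
\begin{equation}\label{eq:main}
\|e^{(k)}\|_{T^{-1}}\le\sqrt2\,\|e^{(0)}\|_{T^{-1}},\qquad
\|r^{(k)}\|_T\le\frac{\lambda_*\,\|e^{(0)}\|_{T^{-1}}}{\bigl(1+2\sum_{i<k}\lfloor m_i/2\rfloor^2\bigr)^{1/2}},
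\end{equation}
where $\lambda_*$ is the spectral radius of $TA$. For PSDI under assumption~\eqref{eq:I}, we remove the condition number from~\eqref{eq:trivial}:
\begin{equation}\label{eq:main2}
\|e^{(k)}\|_{T^{-1}}\le44\,\rho^{k-1}\|e^{(0)}\|_{T^{-1}},\qquad k\ge1 .
\end{equation}
We also show that restarted MINRES with all $m_i\ge2$ is an order-optimal regularization method for injective self-adjoint operators, provided the discrepancy principle is tested at every inner step. Finally, the error separates the two schemes of~\cite{VK}: one step of PSDI-1D with the optimal shift can amplify it by a factor of order $\kappa$.

The closest earlier results concern definite problems, unrestarted iterations, or residuals. The MINRES error decreases monotonically for SPD systems~\cite{FS}, and several monotonicity properties persist for indefinite ones until nonpositive curvature is detected~\cite{LR}. For restarted MINRES, the ratios of consecutive residual norms are nondecreasing~\cite{VL}, and the convergence of the residual directions has recently been classified~\cite{CST}. Gap-free bounds are classical for steepest descent on the normal equations~\cite{KN}, where the error is monotone. The regularization theory of Nemirovskii~\cite{N} and Hanke~\cite{H} covers unrestarted methods for semidefinite problems and, in the indefinite case, the variant MR-II. The regularizing effects of unrestarted MINRES are studied in~\cite{KSt,HJ}. Our subject is uniformity in the number of restarts. We know of no earlier error bound for the indefinite restarted iteration that is independent both of this number and of the spectrum.

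Section~\ref{sec:err} constructs a measure that decreases across restarts and derives the first bound in~\eqref{eq:main}. Section~\ref{sec:cv} proves the second bound and~\eqref{eq:main2}. Inexact right-hand sides are treated in Section~\ref{sec:reg}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes.

\section{The error of the restarted iteration}\label{sec:err}

Replacing $A$, $x$, $f$ by $T^{1/2}AT^{1/2}$, $T^{-1/2}x$, $T^{1/2}f$ turns PMINRES into MINRES, and turns $\|r\|_T$ and $\|e\|_{T^{-1}}$ into Euclidean norms. The new matrix is similar to $TA$. From now on, we therefore take $T=I$. We allow $A$ to be any bounded injective self-adjoint operator on a real Hilbert space. Statements that involve $e^{(i)}$ assume that $f$ is in the range of $A$.

Let $\sigma_i$ be the spectral measure of $r^{(i)}$, so that $(g(A)r^{(i)},r^{(i)})=\int g\,d\sigma_i$. It has no mass at zero. A cycle of length $m_i\ge1$ gives
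\[
r^{(i+1)}=p_i(A)r^{(i)},\qquad d\sigma_{i+1}=p_i^2\,d\sigma_i,
\]
where $p_i$ minimizes $\int p^2d\sigma_i$ over polynomials of degree at most $m_i$ with $p(0)=1$. The minimizer is characterized by
\begin{equation}\label{eq:orth}
\int\lambda^l\,p_i(\lambda)\,d\sigma_i(\lambda)=0,\qquad l=1,\dots,m_i .
\end{equation}
If the exact solution is reached, we end the cycle and the iteration at that step. Then $\sigma_i$ always has at least $m_i$ support points, and $p_i$ is unique. We write $P_k=p_0\cdots p_{k-1}$, with $P_0=1$, so that $r^{(k)}=P_k(A)r^{(0)}$.

\subsection{A single cycle}

We start from the classical remainder formula of Gauss quadrature for the Cauchy kernel~\cite{Ga}, written in the variable $1/\lambda$. The nodes are the reciprocals of the harmonic Ritz values~\cite{PPV}. The same change of variable is used in~\cite{CST}.

\begin{proposition}\label{prop:cycle}
Let $m=m_i$. Then $p_i(\lambda)=\prod_{j=1}^m(1-t_j\lambda)$ with real $t_1<\dots<t_m$, at most one of which satisfies $|t_j|<1/\|A\|$. Moreover, there are $w_j\ge0$ such that, for all nonreal $z$,
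\begin{equation}\label{eq:cycle}
\int\frac{d\sigma_i(\lambda)}{1-z/\lambda}=\sum_{j=1}^m\frac{w_j}{1-zt_j}+\frac1{p_i(z)^2}\int\frac{d\sigma_{i+1}(\lambda)}{1-z/\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tilde\sigma$ be the image of $\lambda^{2m}d\sigma_i(\lambda)$ under the map $u=1/\lambda$. It is carried by $|u|\ge1/\|A\|$ and has finite moments up to order $2m$. The polynomial $\pi(u)=u^mp_i(1/u)$ is monic of degree $m$. By~\eqref{eq:orth},
\[
\int u^l\pi(u)\,d\tilde\sigma(u)=\int\lambda^{m-l}p_i(\lambda)\,d\sigma_i(\lambda)=0,\qquad 0\le l<m .
\]
Thus $\pi$ is the $m$th orthogonal polynomial of $\tilde\sigma$. Its zeros $t_j$ are real and simple, and an open interval free of $\tilde\sigma$ contains at most one of them. This proves the first assertion. Note that one $t_j$ may be zero.

The Gauss rule $\int g\,d\tilde\sigma=\sum_j\gamma_jg(t_j)$ has positive weights and is exact for polynomials of degree at most $2m-1$. We apply it to
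\[
g(u)=\frac{u^{2m}-\pi(u)^2/p_i(z)^2}{1-zu}.
\]
This is such a polynomial, because the numerator vanishes at $u=1/z$. We obtain
\[
\int\frac{1-p_i(\lambda)^2/p_i(z)^2}{1-z/\lambda}\,d\sigma_i(\lambda)=\sum_{j=1}^m\frac{\gamma_jt_j^{2m}}{1-zt_j},
\]
which is~\eqref{eq:cycle} with $w_j=\gamma_jt_j^{2m}$.
\end{proof}

\subsection{A measure that decreases across restarts}

After division by $P_i(z)^2$, identity~\eqref{eq:cycle} telescopes over the cycles. Carrying a resolvent through restarts by products of scalar factors is familiar from Krylov methods for matrix functions~\cite{FGS}. Here we use in addition that every term is the Fourier transform of a positive measure, whatever the signs of the eigenvalues. This rests on the representation of reciprocals of real-rooted polynomials by convolutions of exponential densities, as in Schoenberg's theory~\cite{Sch}.

Write $P_i(\lambda)=\prod_j(1-t_j\lambda)$, where the $t_j$ now run through the nodes of all the first $i$ cycles. Let $X,X_j,X_j'$ be independent exponential random variables of mean one, and put
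\[
Y_i=\sum_jt_j(X_j+X_j'),\qquad Y_0=0 .
\]
These variables are only a notation for convolutions; the iteration is deterministic. Define a measure on $\mathbb R$, of total mass $\|r^{(i)}\|^2$, by
\[
\Psi_i(\Omega)=\int\Pr\{X/\lambda+Y_i\in\Omega\}\,d\sigma_i(\lambda).
\]

\begin{proposition}\label{prop:dom}
For every $i$ and every Borel set $\Omega$, we have $\Psi_{i+1}(\Omega)\le\Psi_i(\Omega)$.
\end{proposition}

\begin{proof}
For purely imaginary $z$ and real $t$, we have $\E\exp(ztX)=1/(1-zt)$. Hence $\E\exp(zY_i)=P_i(z)^{-2}$ and
\[
\int\exp(zs)\,d\Psi_i(s)=\frac1{P_i(z)^2}\int\frac{d\sigma_i(\lambda)}{1-z/\lambda}.
\]
Divide~\eqref{eq:cycle} by $P_i(z)^2$. Since a finite measure is determined by its Fourier transform, we get
\[
\Psi_i(\Omega)=\sum_{j=1}^{m_i}w_j\Pr\{t_jX+Y_i\in\Omega\}+\Psi_{i+1}(\Omega),
\]
where $t_j$ and $w_j$ are those of $p_i$. All $w_j$ are nonnegative.
\end{proof}

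\subsection{The error bound}

For a polynomial $q(\lambda)=\prod_j(1-t_j\lambda)$ with real $t_j$, let
\[
B(q)=\sum_jt_j,\qquad Q(q)=\sum_jt_j^2,\qquad L(q)=\bigl(B(q)^2+Q(q)\bigr)^{1/2},
\]
and set $B_k=B(P_k)$, $Q_k=Q(P_k)$. For PSDI these are running sums of the parameters in~\eqref{eq:psdi}:
\[
B_k=\sum_{i<k}\beta^{(i)},\qquad Q_k=\sum_{i<k}\bigl((\beta^{(i)})^2+2\alpha^{(i)}\bigr).
\]

\begin{theorem}\label{thm:err}
For arbitrary restart lengths $m_i\ge1$, the quantity
\[
\Phi_k=\tfrac12\|e^{(k)}\|^2+\tfrac12\|e^{(k)}+2B_kr^{(k)}\|^2+Q_k\|r^{(k)}\|^2
\]
is nonincreasing in $k$. Consequently,
\begin{equation}\label{eq:sqrt2}
\|e^{(k)}\|\le\sqrt2\,\|e^{(i)}\|\qquad\text{for all }0\le i\le k .
\end{equation}
\end{theorem}

\begin{proof}
The variable $X/\lambda+Y_k$ has mean $\lambda^{-1}+2B_k$ and variance $\lambda^{-2}+2Q_k$. Therefore
\begin{equation}\label{eq:mom}
\begin{aligned}
\tfrac12\,\E(X/\lambda+Y_k)^2&=\tfrac12\lambda^{-2}+\tfrac12(\lambda^{-1}+2B_k)^2+Q_k\\
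&=(\lambda^{-1}+B_k)^2+L(P_k)^2 .
\end{aligned}
\end{equation}
Integrating the first line with respect to $\sigma_k$ and using $r^{(k)}=Ae^{(k)}$, we find
\begin{equation}\label{eq:Phi}
\Phi_k=\tfrac12\int s^2\,d\Psi_k(s).
\end{equation}
This is nonincreasing by Proposition~\ref{prop:dom}. Hence $\frac12\|e^{(k)}\|^2\le\Phi_k\le\Phi_0=\|e^{(0)}\|^2$. Taking $x^{(i)}$ as the initial guess gives~\eqref{eq:sqrt2}.
\end{proof}

An iterate inside a cycle is the last iterate of a run with a shorter final cycle, so the theorem covers it too. For matrices, the monotonicity of $\Phi_k$ can also be checked by dividing~\eqref{eq:cycle} by $P_i(z)^2$ and comparing the coefficients of $z^2$ at the origin.

\section{Convergence bounds in terms of the initial error}\label{sec:cv}

Theorem~\ref{thm:err} lets us add up the progress of individual cycles. We measure this progress as follows.

\begin{proposition}\label{prop:step}
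Let $\ell=\lfloor m_i/2\rfloor$, and let $\mu$ be a quadratic polynomial with $\mu(0)=0$ and $0<\mu\le M$ almost everywhere with respect to $\sigma_i$. Let $J>0$ satisfy $\int(M/\mu-1)\,d\sigma_i\le J$. If $r^{(i+1)}\ne0$, then
\[
\frac1{\|r^{(i+1)}\|^2}\ge\frac1{\|r^{(i)}\|^2}+\frac{4\ell^2}J .
\]
\end{proposition}

\begin{proof}
The case $\ell=0$ is clear. For $\ell\ge1$, set $\sin^2\phi=\mu(\lambda)/M$ and
\[
q=(1-\vartheta)\cos2\ell\phi+\frac{\vartheta\cot\phi}{2\ell}\,\sin2\ell\phi,\qquad0\le\vartheta\le1 .
\]
Both $\cos2\ell\phi$ and $\cot\phi\,\sin2\ell\phi=2\cos^2\phi\,\sin2\ell\phi/\sin2\phi$ are polynomials of degree $\ell$ in $\sin^2\phi$. Thus $q$ is a polynomial of degree at most $2\ell$ in $\lambda$, and it equals one at $\lambda=0$. By the Cauchy--Schwarz inequality, $q^2\le(1-\vartheta)^2+\vartheta^2\cot^2\phi/(4\ell^2)$. Since $\cot^2\phi=M/\mu-1$, the minimality of $p_i$ gives
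\[
\|r^{(i+1)}\|^2\le(1-\vartheta)^2\|r^{(i)}\|^2+\vartheta^2J/(4\ell^2).
\]
It remains to minimize over $\vartheta$.
\end{proof}

\subsection{The smoothing bound}

\begin{theorem}\label{thm:smooth}
For arbitrary restart lengths,
\begin{equation}\label{eq:smooth}
\|r^{(k)}\|\le\frac{\|A\|\,\|e^{(0)}\|}{\bigl(1+2\sum_{i<k}\lfloor m_i/2\rfloor^2\bigr)^{1/2}} .
\end{equation}
For every fixed restart length $m\ge2$ and every $k\ge1$, there are a symmetric indefinite matrix and a nonzero initial error for which the right-hand side exceeds the left by a factor of at most $\sqrt{2\mathrm e}$.
\end{theorem}

\begin{proof}
Assume that $r^{(k)}\neq0$, and apply Proposition~\ref{prop:step} with $\mu=\lambda^2$ and $M=\|A\|^2$. Since $\int\lambda^{-2}d\sigma_i=\|e^{(i)}\|^2$, Theorem~\ref{thm:err} allows the choice $J=2\|A\|^2\|e^{(0)}\|^2$ in every cycle. Summing over $i$ and using $\|r^{(0)}\|\le\|A\|\|e^{(0)}\|$ proves~\eqref{eq:smooth}.

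For the lower bound we use the standard Chebyshev construction; see, e.g.,~\cite{Gr}. Let $\ell=\lfloor m/2\rfloor$, $s=1/(2\ell\sqrt k)$, and $\eps=\tanh s$. Let $C$ be the Chebyshev polynomial of degree $\ell$ for the interval $[\eps^2,1]$, and let $\mu_0<\dots<\mu_\ell$ be the points where $|C|=1$. Take a diagonal $A$ with eigenvalues $\pm\sqrt{\mu_j}$. Let $\sigma_0$ have mass $1/\mu_j$ at each of $\pm\sqrt{\mu_j}$, halved for $j=0$ and $j=\ell$.

The polynomial $C(\lambda^2)/C(0)$ satisfies~\eqref{eq:orth}, for odd $l$ by symmetry and for even $l$ by the discrete orthogonality of Chebyshev polynomials. Its modulus equals $1/\cosh(2\ell s)$ on the whole spectrum. Hence each cycle only rescales the spectral measure, and
\[
\frac{\|r^{(k)}\|}{\|A\|\|e^{(0)}\|}\ge\frac{\tanh s}{\cosh^k(2\ell s)}\ge\frac{s\exp(-2k\ell^2s^2)}{\sqrt{1+s^2}}=\frac1{\sqrt{\mathrm e\,(1+4k\ell^2)}} .
\]
Comparison with~\eqref{eq:smooth} completes the proof.
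\end{proof}

For PSDI, bound~\eqref{eq:smooth} reads $\|Ae^{(k)}\|\le\|A\|\|e^{(0)}\|/\sqrt{2k+1}$. Together with~\eqref{eq:sqrt2}, this gives the smoothing and stability estimates expected of a multigrid smoother. We also obtain convergence of the iterates when zero belongs to the spectrum.

\begin{corollary}
If $f$ is in the range of $A$ and $m_i\ge2$ for infinitely many $i$, then $\|e^{(k)}\|\to0$.
\end{corollary}

\begin{proof}
By~\eqref{eq:Phi} and Proposition~\ref{prop:dom}, for every $R>0$,
\[
\|e^{(k)}\|^2\le\int s^2d\Psi_k\le R^2\|r^{(k)}\|^2+\int_{|s|>R}s^2d\Psi_0 .
\]
The first term tends to zero as $k\to\infty$, by~\eqref{eq:smooth}. The second tends to zero as $R\to\infty$, because $\Phi_0$ is finite.
\end{proof}

\subsection{The linear convergence bound for PSDI}

\begin{theorem}\label{thm:lin}
Let the spectrum of $A$ lie in the set~\eqref{eq:I}, and let $\rho$ be as in~\eqref{eq:VK}. Then the PSDI errors satisfy $\|e^{(k)}\|\le44\,\rho^{k-1}\|e^{(0)}\|$ for all $k\ge1$.
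\end{theorem}

\begin{proof}
We may assume that $r^{(k)}\ne0$ and, changing the sign of the system if necessary, that $|b|\le c$. Then $d=c+|a|-|b|$ satisfies $|a|\le d\le c+|a|$. Put
\[
D=\kappa|b|=\frac{|a|d}c\ge|a|,\qquad y_i=\frac{D\,\|e^{(0)}\|}{\|r^{(i)}\|},\qquad i\le k .
\]
We show that $y_i$ grows at least linearly.

On $\mathcal I$ we have $|\lambda(1-\lambda/d)|\le2|a|$. Comparing $p_0$ with $1-\lambda/d$ gives $\|r^{(1)}\|\le2|a|\|e^{(0)}\|$. Hence $y_i\ge1/2$ for $i\ge1$.

Next, let $s=|a|c/(2d)$, so that $s\le c/2$ and $s\le|a|/2$. Consider
\[
\mu(\lambda)=\lambda(\lambda-c+|b|+s),\qquad M=\tfrac32|a|d .
\]
On $[a,b]$ we have $|\lambda|c/2\le\mu\le|a|d$, and so $M/\mu\le3D/|\lambda|$. On $[c,d]$ we have $\lambda s\le\mu\le d(|a|+s)\le M$, and so $M/\mu\le3d^2/(c\lambda)$. On this interval, $d^2/c\le d+D\le\lambda+2D$. Thus $M/\mu-1\le2+6D/|\lambda|$ on all of $\mathcal I$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:err} give, for $i\ge1$,
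\[
\begin{aligned}
\int(M/\mu-1)\,d\sigma_i&\le2\|r^{(i)}\|^2+6D\|r^{(i)}\|\|e^{(i)}\|\\
&\le(2+6\sqrt2\,y_i)\|r^{(i)}\|^2\le12.5\,y_i\|r^{(i)}\|^2 .
\end{aligned}
\]
By Proposition~\ref{prop:step}, $y_{i+1}^2\ge y_i^2+0.32\,y_i\ge(y_i+1/8)^2$. Therefore $y_i\ge(i+3)/8$ for $1\le i\le k$.

Finally, let $j=1+\lfloor(\kappa-1)/2\rfloor$. Since $1/\rho=1+2/(\kappa-1)$, we have $\rho^{j-1}\ge1/\mathrm e$. For $k<j$ the assertion thus follows from~\eqref{eq:sqrt2}. For $k\ge j$ we have $y_j\ge\kappa/16$, and~\eqref{eq:VK} yields
\[
\|e^{(k)}\|\le\frac{\|r^{(k)}\|}{|b|}\le\rho^{k-j}\,\frac{\kappa}{y_j}\,\|e^{(0)}\|\le16\,\mathrm e\,\rho^{k-1}\|e^{(0)}\| .
\]
It remains to note that $16\,\mathrm e<44$.
\end{proof}

The constant has not been optimized. The delay of one step is necessary, as Example~1 shows.

\section{The restarted iteration with an inexact right-hand side}\label{sec:reg}

Noise in $f$ is propagated by $(1-P_k(\lambda))/\lambda$. Near the origin this function is controlled by $L(P_k)$. Indeed, for real $t$ and complex $z$, we have $|1-tz|^2\le\exp(-2t\,\mathrm{Re}\,z+t^2|z|^2)$. Hence every real-rooted $q$ with $q(0)=1$ satisfies
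\begin{equation}\label{eq:growth}
|q(z)|\le\exp\bigl(L(q)|z|+L(q)^2|z|^2/2\bigr).
\end{equation}
To bound $L(P_k)$ independently of the number of restarts, we apply Proposition~\ref{prop:dom} to the tails of $\Psi_k$.

\subsection{A bound on the residual polynomial}

In this subsection, $f$ need not be in the range of $A$.

\begin{proposition}\label{prop:loc}
Let $r^{(k)}\ne0$, $R>0$, and $0<\eps<1$. If
\[
\int\exp(-R|\lambda|)\,d\sigma_0(\lambda)\le(1-\eps)\|r^{(k)}\|^2,
\]
then $L(P_k)\le3R\,\eps^{-3/2}$.
\end{proposition}

\begin{proof}
The integral equals $\Psi_0(\{|s|>R\})$. By Proposition~\ref{prop:dom}, it follows that $\Psi_k([-R,R])\ge\eps\|r^{(k)}\|^2$. Hence, for some $\lambda\ne0$, the variable $Z=X/\lambda+Y_k$ satisfies $\Pr\{|Z|\le R\}\ge\eps$.

The density of $Z$ is a convolution of log-concave densities, and so is log-concave. A log-concave density with standard deviation $v$ is bounded by $1/v$~\cite[Lemma~5.5]{LV}. Thus the standard deviation $v$ of $Z$ is at most $2R/\eps$. Chebyshev's inequality gives $|\E Z|\le R+v/\sqrt\eps\le3R\eps^{-3/2}$. By~\eqref{eq:mom}, we conclude that $2L(P_k)^2\le\E Z^2\le13R^2\eps^{-3}$.
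\end{proof}

If all $m_i\ge2$ and $r^{(k)}\ne0$, then by Proposition~\ref{prop:cycle} each cycle has a node of modulus at least $1/\|A\|$. Therefore
\begin{equation}\label{eq:Llow}
L(P_k)\ge\sqrt k/\|A\| .
\end{equation}
This lets us compare the nonlinear iteration with a fixed linear filter.

\begin{corollary}
If all $m_i\ge2$, then for every right-hand side and every $k\ge1$,
\[
\|r^{(k)}\|\le\sqrt2\,\Bigl\|\exp\Bigl(-\frac{\sqrt k\,|A|}{18\|A\|}\Bigr)r^{(0)}\Bigr\| .
\]
\end{corollary}

\begin{proof}
Otherwise Proposition~\ref{prop:loc} applies with $\eps=1/2$ and $R=\sqrt k/(9\|A\|)$. Since $3\cdot2^{3/2}<9$, its conclusion contradicts~\eqref{eq:Llow}.
\end{proof}

\subsection{The discrepancy principle}

\begin{theorem}\label{thm:reg}
Let $A$ be bounded, injective, and self-adjoint. Suppose that
\[
Ax^*=f,\qquad\|f^\delta-f\|\le\delta,\qquad x^*-x^{(0)}=|A|^\nu v,\qquad\|v\|\le\omega,
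\]
where $\delta,\nu,\omega>0$, and fix $\tau>1$. Apply MINRES with any restart lengths $m_i\ge2$ to $Ax=f^\delta$. Stop at the first iterate $x$, including $x^{(0)}$ and the iterates inside the cycles, such that $\|f^\delta-Ax\|\le\tau\delta$. Then the iteration stops, at most $C\|A\|^2(\omega/\delta)^{2/(\nu+1)}$ cycles precede the last one, and
\[
\|x^*-x\|\le C\,\omega^{1/(\nu+1)}\,\delta^{\nu/(\nu+1)} .
\]
The constant $C$ depends only on $\nu$ and $\tau$.
\end{theorem}

\begin{proof}
Let $h=(\delta/\omega)^{1/(\nu+1)}$. Dividing $A$ by $h$ and the right-hand sides by $\delta$, and multiplying the solution and the iterates by $h/\delta$, we reduce to the case $\delta=\omega=1$. Then
\[
r^{(0)}=A|A|^\nu v+\xi,\qquad\|v\|\le1,\quad\|\xi\|\le1 .
\]
Below, ``bounded'' means bounded in terms of $\nu$ and $\tau$ only. Set $\tau_1=(1+\tau)/2$ and $\eps=1-\tau_1^2/\tau^2$.

\textit{The iterates before stopping.}
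Choose $R$ so that $|\lambda|^{\nu+1}\exp(-R|\lambda|/2)\le\tau_1-1$ for all real $\lambda$. Then $\int\exp(-R|\lambda|)\,d\sigma_0\le\tau_1^2$. By Proposition~\ref{prop:loc}, $L$ is bounded for the residual polynomial of every iterate whose residual norm exceeds $\tau$. In view of~\eqref{eq:Llow}, the iteration stops within the stated number of cycles.

\textit{Adding one or two factors.}
Let $q$ be real-rooted, with $q(0)=1$, $L(q)\le K$, and $\|q(A)r^{(0)}\|>\tau$. Suppose that multiplying $q$ by one or two real factors $1-t\lambda$ makes this norm at most $\tau$. We claim that one of these factors has $|t|$ bounded in terms of $K$, $\nu$, and $\tau$.

Choose $\eta>0$ with $(1+\eta^{\nu+1})\exp(K\eta+K^2\eta^2/2)\le\tau_1$. By~\eqref{eq:growth}, the spectral component of $q(A)r^{(0)}$ on $|\lambda|\le\eta$ has norm at most $\tau_1$. The component on $|\lambda|>\eta$ therefore has norm greater than $\tau\sqrt\eps$. If each factor had $|t|\ge(1+\eps^{-1/2})/\eta$, each would have modulus at least $\eps^{-1/2}>1$ on $|\lambda|>\eta$. The new norm would then exceed $\tau$. This proves the claim.

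\textit{The last step.}
Let $P$ be the residual polynomial of $x$. We show that $L(P)$ is bounded, which is trivial if $x=x^{(0)}$. Otherwise, let $x$ be obtained at step $m$ of the cycle that starts from $x^{(i)}$. Write
\[
P=P_i\prod_{j=1}^m(1-t_j\lambda),\qquad P^-=P_i\prod_{j=1}^{m-1}(1-t_j'\lambda),
\]
where $P^-$ belongs to the preceding iterate and the nodes are in increasing order. We know that $L(P^-)$ is bounded. One extra factor $1-t\lambda$ increases $L$ by at most $\sqrt2|t|$. Hence the claim with $q=P^-$ settles the case $m=1$.

Let $m\ge2$. By~\eqref{eq:orth}, the $t_j$ are the eigenvalues of the form $\int\lambda g^2d\sigma_i$ relative to the positive definite form $\int\lambda^2g^2d\sigma_i$ on polynomials $g$ of degree less than $m$. The eigenvectors are $\prod_{l\ne j}(1-t_l\lambda)$. The $t_j'$ are the eigenvalues for degree less than $m-1$. Cauchy's interlacing theorem thus gives $t_{j-1}'\le t_j\le t_j'$ for $1<j<m$. For
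\[
q=P_i\prod_{1<j<m}(1-t_j\lambda)
\]
it follows that $|B(q)-B(P^-)|\le\max_j|t_j'|$ and $Q(q)\le2Q(P^-)$. Hence $L(q)\le3L(P^-)$.

By the minimality at step $m-1$, the product of $P_i$ with at most $m-1$ factors $1-t\lambda$ always gives a residual norm greater than $\tau$. The claim, applied to $q$, therefore bounds one of $|t_1|$ and $|t_m|$. We adjoin the corresponding factor to $q$ and apply the claim again to bound the other. Thus $L(P)$ is bounded.

\textit{The error.}
We finish with the usual splitting of the spectrum~\cite{N,H}. By~\eqref{eq:growth}, $P$ is bounded on the unit disk. By the maximum principle, so is $g(z)=(1-P(z))/z$. Since
\[
x^*-x=P(A)|A|^\nu v-g(A)\xi,
\]
the component of $x^*-x$ on $|\lambda|\le1$ is bounded. The component on $|\lambda|>1$ has norm at most $\|A(x^*-x)\|\le\tau+1$. Undoing the scaling multiplies the error by $\delta/h=\omega^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$.
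\end{proof}

For ill-posed problems, this order is the best possible under the given source condition~\cite[Section~3.2]{EHN}. The test inside the cycles cannot be omitted. For a $2$-by-$2$ system, a full PSDI step returns $A^{-1}f^\delta$, however ill-conditioned $A$ is.

\section{Examples}\label{sec:ex}

The following examples show the limits of the results. In all of them $T=I$ and $\eps>0$ is small.

\paragraph{Example 1}
A PSDI step can increase the error. Let
\[
A^{-1}=\begin{bmatrix}0&\eps&0\\ \eps&1&\sqrt2\\0&\sqrt2&-4\end{bmatrix},\qquad
r^{(0)}=\begin{bmatrix}\eps\\1\\ \sqrt2\end{bmatrix}.
\]
Then $Ar^{(0)}=(0,1,0)^{\top}$ and $A^2r^{(0)}=(1/\eps,0,0)^{\top}$, so $r^{(1)}=(0,0,\sqrt2)^{\top}$. The errors are
\[
e^{(0)}=(\eps,\,3+\eps^2,\,-3\sqrt2)^{\top},\qquad e^{(1)}=(0,\,2,\,-4\sqrt2)^{\top}.
\]
The ratio of their squared norms tends to $36/27$ as $\eps\to0$. Hence the constant in~\eqref{eq:sqrt2} cannot be lowered below $2/\sqrt3$ for PSDI.

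The first step may also fail to reduce an error component when $\rho$ is tiny. Take $A=\mathrm{diag}(-\eps^2,1,1+\eps^3)$ and $e^{(0)}=(1,1,1)^{\top}$. For $\mathcal I=[-\eps^2-\eps^3,-\eps^2]\cup[1,1+\eps^3]$, we have $\rho\to0$ as $\eps\to0$. Let $l_j$ be the values at zero of the Lagrange basis polynomials for the eigenvalues $\lambda_j$. Then $l_1\to1$ and $l_2,l_3=O(1/\eps)$. Minimizing $\sum_j\lambda_j^2p(\lambda_j)^2$ subject to $\sum_jl_jp(\lambda_j)=1$ gives
\[
p_0(\lambda_1)=\frac{l_1/\lambda_1^2}{\sum_jl_j^2/\lambda_j^2}\longrightarrow1 .
\]
Thus $\rho^{k-1}$ in Theorem~\ref{thm:lin} cannot be replaced by $\rho^k$, whatever the absolute constant.

\paragraph{Example 2}
PSDI-1D has no spectrum-independent error bound, although it satisfies~\eqref{eq:VK}. Let $A=\mathrm{diag}(-\eps,-\eps^2,1)$, $e^{(0)}=(1,1,1)^{\top}$, and $\mathcal I=[-\eps,-\eps^2]\cup[1,1+\eps-\eps^2]$. Then $\kappa=(1+\eps-\eps^2)/\eps$, the optimal shift is $\beta=1-\eps^2$, and
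\[
A(A-\beta I)=\eps^2\,\mathrm{diag}(\kappa,1,1).
\]
After one step, the first component of the error equals
\[
1-\kappa\,\frac{\kappa\eps^2+1+\eps^4}{\kappa^2\eps^2+1+\eps^4}\sim-\frac\kappa2,\qquad\eps\to0 .
\]

\paragraph{Example 3}
Bounded amplification in each cycle does not imply bounded amplification over many cycles. Consider GMRES(1), which updates $x$ by $\alpha r$ with $\alpha=(r,Ar)/\|Ar\|^2$. For a nonsingular normal matrix, $\|r\|^2=(e,A^{\top}r)\le\|e\|\|Ar\|$. Hence $\|\alpha r\|\le\|e\|$, and a cycle at most doubles the error. Now take the normal matrix and initial error
\[
A=\begin{bmatrix}\eps&\sqrt{1-\eps^2}&0\\-\sqrt{1-\eps^2}&\eps&0\\0&0&-\eps\end{bmatrix},\qquad
e^{(0)}=\begin{bmatrix}1\\0\\1\end{bmatrix}.
\]
Let $\theta=r_3^2/(r_1^2+r_2^2)$, which initially equals $\eps^2$. Then $\alpha=\eps(1-\theta)/(1+\eps^2\theta)$. As long as $\theta\le1/2$, we have $\eps/3\le\alpha\le\eps$, and a step multiplies $\theta$ by
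\[
\frac{(1+\alpha\eps)^2}{1-2\alpha\eps+\alpha^2}\le\frac{(1+\eps^2)^2}{1-\eps^2}\le\exp(4\eps^2).
\]
This phase lasts for at least $N=\log(1/(2\eps^2))/(4\eps^2)$ steps. During it, the third error component grows by a factor of at least $(1+\eps^2/3)^N$, which tends to infinity as $\eps\to0$. Hence Theorem~\ref{thm:err} does not extend to normal matrices with any constant.

\section{Conclusions}\label{sec:concl}

For symmetric indefinite systems with a fixed SPD preconditioner $T$, restarted PMINRES can increase the $T^{-1}$-norm of the error, but by a total factor of at most $\sqrt2$. The decreasing measure behind this bound also yields a gap-free smoothing estimate, an error version of the PSDI convergence bound, and order-optimal regularization under the discrepancy principle. The error bounds fail for PSDI-1D, so in this respect the two-dimensional minimization is the closer analogue of steepest descent.

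We have not determined the best constant in~\eqref{eq:sqrt2}. For PSDI it lies between $2/\sqrt3$ and $\sqrt2$. The effect of rounding errors also remains to be studied.

\end{document}
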